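# An Error–Residual Trade-off for Random and Trained Shallow Networks at Curved Porous Medium Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehmood and Gonon proved dimension-free rates for the error and PDE residual of random neural networks (RaNNs) on strictly positive solutions of the porous medium equation. We determine what replaces these rates at a free boundary of $\partial_tu=\Delta u^2$ in $d$ space dimensions. Suppose the free boundary has one smooth, non-degenerate point of non-zero space-time Gaussian curvature. Then the $L^2$ error $E$ and $L^2$ residual $R$ of every shallow network of width $N$ with $C^2$ activations satisfy
$$E(E+R)\ge cN^{-2/k}(\log N)^{-2}.$$
Here $k=d$ in general, and $k=d+1$ for cosine networks.

If all front points are of this kind, as for the Barenblatt solution, the trade-off is attained up to a factor $N^\varepsilon$, for all error orders from $N^{-1/k}$ down to the optimal $N^{-3/(2k)}$. It is attained by tanh networks ($k=d$) and, with high probability, by cosine RaNNs with Gaussian or Mehmood–Gonon weights ($k=d+1$). In these two classes, minimisers of the continuous physics-informed loss with fixed penalty weights then have error at least $N^{-1/k-\varepsilon}$, even if the loss contains the exact solution as interior data.

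## 1 Introduction

Degenerate diffusion equations model gas flow, groundwater and spreading populations. Their solutions have fronts which move at finite speed and across which smoothness is lost. Physics-informed neural networks (PINNs) [2] approximate solutions by making the PDE residual small. For this to be efficient, a single network must have both a small residual and an error close to the best one available.

Mehmood and Gonon [1] study networks with random hidden weights. For solutions of the porous medium equation (PME) that are bounded away from zero, they bound the squared error and the residual loss by multiples of $1/N$. Their residual constant involves sup-norms of the network and its derivatives. They ask whether the theory extends to less smooth solutions. They also observe the rate $N^{-1/2}$ numerically, for $d\le5$, on the compactly supported Barenblatt solution of
$$\partial_tu=\Delta u^2. \tag{1}$$

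In this paper, we show that no dimension-free extension to curved fronts of (1) exists, whatever the weight distribution or training method. We also find an obstruction that approximation rates alone do not detect: beyond a certain accuracy, a smaller error forces a larger residual.

### 1.1 Related Works

Optimal or nearly optimal Sobolev rates for fixed and random features were recently obtained in [3, 4, 5], following Mhaskar's work on trained networks [6]. Maiorov [7] proved lower bounds for arbitrary ridge functions on Sobolev balls. Such worst-case bounds do not apply to a given PDE solution.

For individual radial functions, ridge approximation is governed by polynomial approximation [8, 9], and ridgelets are known to be inefficient at curved edges [10]. Our bound on the error alone is a local analogue of these results and serves as a benchmark. The main contribution is the joint bound on error and residual.

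For (1), Lu and Wang [11] control the $L^1$ error of a PINN by its loss. The tendency of the $L^2$ residual to widen shocks is analysed in [12], and [13] gives computations in which a smaller residual selects a worse solution. We know of no earlier sharp error–residual trade-off for the PME in terms of network width.

Several ideas in the proofs have precedents. The lower bound uses the Fourier picture of ridge functions from [14] and the ridge polynomial structure of the ball [15]. Its averaged projection is inspired by the Schur product technique [16]. The stability estimate modifies the relative entropy of [17] and splits the solution by size, as in velocity averaging [18]. The upper bound starts from a classical travelling wave [19].

### 1.2 Contributions

1. **A trade-off for all shallow networks.** One curved front point in the domain forces $E(E+R)\ge cN^{-2/k}(\log N)^{-2}$, for $C^2$ activations and unrestricted weights (Theorem 3.3). Every non-zero solution with bounded, non-negative, compactly supported data eventually has such points (Corollary 4.2).
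2. **Sharpness of the trade-off.** When the whole front is curved, tanh networks and cosine RaNNs attain it up to $N^\varepsilon$ (Theorem 3.4).
3. **Suboptimality of PINN minimisers.** In that setting, minimising the continuous loss with fixed penalty weights loses at least one third of the optimal error exponent (Corollary 4.1).

## 2 Preliminaries

### 2.1 Shallow and random networks

Write $z=(t,x)\in\mathbb R^{d+1}$, with $d\ge1$. A *shallow network of width $N$* is a function
$$v(z)=\sum_{i=1}^N\sigma_i(\omega_i\cdot z),\qquad \omega_i\in\mathbb R^{d+1},\quad\sigma_i\in C^2(\mathbb R).$$
Tanh and cosine networks are the cases $\sigma_i(s)=W_i\tanh(s-b_i)$ and $\sigma_i(s)=W_i\cos(s-b_i)$.

In a RaNN, the pairs $(\omega_i,b_i)$ are i.i.d. and only the $W_i$ are chosen. We call the law *admissible* if it has a density bounded below by a positive constant on $\mathcal W\times I$, where $\mathcal W$ is a cube centred at $0$ and $I$ is an interval. The heavy-tailed law of [1] is admissible. So are non-degenerate Gaussian weights with Gaussian or uniform biases.

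### 2.2 Physics-informed losses

Let $Q=(t_0,t_1)\times D$ be bounded and open. Let $u\ge0$ be a continuous weak solution of (1) near $\overline Q$, and put
$$E(v)=\|v-u\|_{L^2(Q)},\qquad R(v)=\|\partial_tv-\Delta v^2\|_{L^2(Q)}.$$
Thus $R^2$ is the loss $\mathcal J_{PDE}$ of [1]. The network $v$ may change sign. For a finite non-negative measure $\nu$ on $\overline Q$, define
$$\mathcal J_\nu(v)=R(v)^2+\int|v-u|^2\,d\nu .$$
This covers initial values, Dirichlet values and interior observations, with any fixed penalty weights.

### 2.3 Curved fronts

**Definition 2.1.** A point $z_0$ is a *curved front point* if $u=p_+$ near $z_0$, where $p$ is smooth, $p(z_0)=0$, $\nabla_xp(z_0)\ne0$, and $\Gamma=\{p=0\}\subset\mathbb R^{d+1}$ has non-zero Gaussian curvature at $z_0$.

We use two hypotheses.

- **(H1)** $Q$ contains a curved front point.
- **(H2)** In addition, $u=p_+$ near $\overline Q$ for one smooth $p$, and the conditions of Definition 2.1 hold at every zero of $p$.

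The Barenblatt solution
$$u=t^{-d/(d+2)}\Big(b-\frac{|x|^2}{4(d+2)t^{2/(d+2)}}\Big)_+$$
has the front $t=c|x|^{d+2}$. It satisfies (H2) whenever $t_0>0$ and the front meets $Q$.

Equation (1) gives $p_t=2|\nabla_xp|^2+2p\Delta p$ on $\{p\ge0\}$. Hence, on both sides of $\Gamma$,
$$p_t=2|\nabla_xp|^2+O(|p|). \tag{2}$$

### 2.4 Notation and structure of the paper

The operators $\nabla$ and $\Delta$ act in $x$, and $\|\cdot\|$ is the $L^2$ norm. We use $\hat f(\xi)=\int e^{-i\xi\cdot z}f\,dz$, with $\xi_0$ dual to $t$. Throughout, $h>0$ is small, $L=\log(1/h)$, and $O(h^\infty)$ means $O(h^j)$ for every $j$. Constants may depend on $d$, $u$, $Q$ and the weight law, but not on $N$, $h$ or $v$.

Section 3 states the bounds and Section 4 applies them. The longer proofs are in Appendix A.

## 3 Error and residual bounds at a curved front

Assume (H1), and translate the curved front point to $0$. After rotating $x$, we can fix $r>0$ such that the following hold on the ball $B_{6r}\Subset Q$: $u=p_+$, $p_t\ge c$, $\partial_{x_1}p\ge c$, and the level sets of $p$ have Gaussian curvature bounded away from zero.

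Fix $\chi\in C_c^\infty(B_{4r};[0,1])$ equal to $1$ on $B_{3r}$. Fix an even $m\in C_c^\infty(\{\xi_0\xi_1\ne0\};[0,1])$ equal to $1$ near $\{\lambda\nabla_zp(z):1\le\lambda\le2,\ |z|\le r\}$. Let $\Pi$ be the Fourier multiplier with symbol $m(h\xi)$.

### 3.1 The frequencies that a network misses

Put $k=d$ for general shallow networks and $k=d+1$ for cosine networks.

**Proposition 3.1.** Assume (H1). There are $\epsilon_0,c>0$ such that, if $h\le\epsilon_0N^{-1/k}$, every network $v$ of width $N$ with $E(v)\le1$ satisfies
$$\|\Pi(\chi(v-u))\|^2\ge ch^3. \tag{3}$$

### 3.2 A stability estimate at one frequency

The next estimate concerns the equation alone. It needs no positivity of $v$ and no bound on $v$ or its derivatives.

**Lemma 3.2.** Assume (H1), and let $v\in C^2(\overline Q)$. If $Y:=L^2E(v)(E(v)+R(v))+h^4\le h^2$, then
$$\|\Pi(\chi(v-u))\|^2\le Ch^2\sqrt Y .$$

### 3.3 The trade-off and its sharpness

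**Theorem 3.3.** Assume (H1). There is $c>0$ such that every shallow network of width $N\ge2$ satisfies
$$E\ge cN^{-3/(2k)},\qquad E(E+R)\ge\frac{cN^{-2/k}}{(\log N)^2} \tag{4}$$
with $k=d$. For cosine networks, (4) holds with $k=d+1$.

*Proof.* We may assume $E\le1$. Take $h=\epsilon N^{-1/k}$ with $\epsilon\le\epsilon_0$ small and fixed. The first bound follows from (3). If $Y\le h^2$, then (3) and Lemma 3.2 give $\sqrt Y\ge ch$. So $Y\ge ch^2$ in every case. For small $\epsilon$ the term $h^4$ can be absorbed, which gives the second bound. ∎

The theorem is deterministic, so it applies to every draw from every weight law.

**Theorem 3.4.** Assume (H2), and let $\theta\in[0,\frac12]$ and $\varepsilon>0$. For all large $N$ there is a tanh network $v$ of width $N$ with
$$E(v)\le N^{-\frac{1+\theta}k+\varepsilon},\qquad R(v)\le N^{-\frac{1-\theta}k+\varepsilon},\qquad\sup_{\overline Q}|v-u|\le N^{-\frac1k+\varepsilon}, \tag{5}$$
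where $k=d$. For a cosine RaNN with an admissible law, with probability at least $1-Ce^{-cN}$, there are read-out weights for which (5) holds with $k=d+1$.

For $0<\theta\le\frac12$, an error of order $N^{-(1+\theta)/k}$ therefore costs a residual of order $N^{-(1-\theta)/k}$, and this exponent is exact.

The value $k=d+1$ also applies to any features chosen without knowing the position of the front.

**Proposition 3.5.** Assume (H1), and let $g_1,g_2,\ldots\in C^2(\overline Q)$. For almost every small $y\in\mathbb R^{d+1}$, the following holds with $u(\cdot-y)$ as the target. For all large $N$, every $v\in\operatorname{span}(g_1,\dots,g_N)$ satisfies (4) with $k=d+1$ and with $N\log^2N$ in place of $N$.

## 4 Applications

### 4.1 Minimisers of the physics-informed loss

**Corollary 4.1.** Assume (H2), and fix $\nu$ and $\varepsilon>0$. Let $\mathcal N_N$ be either the tanh networks of width $N$ ($k=d$) or the span of $N$ random cosine features with an admissible law ($k=d+1$). For large $N$, every $v_N\in\mathcal N_N$ with $\mathcal J_\nu(v_N)\le\inf_{\mathcal N_N}\mathcal J_\nu+N^{-2/k}$ satisfies
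$$E(v_N)\ge N^{-1/k-\varepsilon},\qquad\text{whereas}\qquad\inf_{\mathcal N_N}E\le N^{-3/(2k)+\varepsilon}.$$
In the random case this holds with probability at least $1-Ce^{-cN}$.

*Proof.* Theorem 3.4 with $\theta=0$ gives $\inf\mathcal J_\nu\le CN^{-2/k+\varepsilon}$, so $R(v_N)\le CN^{-1/k+\varepsilon/2}$. If $E(v_N)<N^{-1/k-\varepsilon}$, then $E(E+R)\le CN^{-2/k-\varepsilon/2}$, contradicting (4). For the second claim, take $\theta=\frac12$. ∎

The measure $\nu$ may include Lebesgue measure on $Q$. Adding the residual to a fully supervised loss thus worsens the convergence rate.

### 4.2 Compactly supported data

**Corollary 4.2.** Let $u$ solve (1) on $\mathbb R^d$ with non-zero, bounded, compactly supported data $u_0\ge0$. Then $u$ has curved front points at arbitrarily late times. If $Q$ contains one of them, every shallow network of width $N\ge2$ satisfies
$$\|v-u\|_{L^2(Q)}^2+\mathcal J_{PDE}(v)\ge cN^{-2/k}(\log N)^{-2},$$
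with $k$ as in Theorem 3.3.

The joint rate $1/N$ is therefore impossible for $d\ge3$, and for $d\ge2$ with cosine features, even when $u_0\in C_c^\infty$.

### 4.3 The Barenblatt experiments

The Barenblatt regressions in [1] use cosine features on a domain that includes the front. For $d=3,4,5$, Theorem 3.3 bounds their error below by multiples of $N^{-3/8}$, $N^{-3/10}$ and $N^{-1/4}$. The measured slopes near $-\frac12$ cannot persist as $N\to\infty$. This does not conflict with the theorems of [1], which exclude this case.

## 5 Conclusion

We have found the sharp exponents of the error–residual trade-off for shallow networks at curved fronts of (1). Minimising a physics-informed loss with fixed penalty weights cannot reach the optimal error rate there.

The results concern the quadratic PME, linear read-outs and the continuous loss. We do not prove a matching upper bound on the error of loss minimisers, and the cosine construction does not control the size of the read-out weights. The exact logarithmic factors and other PME exponents remain open.

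## A Proofs

### A.1 Proof of Proposition 3.1

**Step 1: a test function on the front.** Fix $0\le\chi_0\in C_c^\infty(B_r)$ with $\chi_0(0)>0$, and a non-zero $0\le\kappa\in C_c^\infty(1,2)$. Put
$$\psi(s)=\int\kappa(\lambda)e^{i\lambda s}d\lambda,\qquad\phi=\chi_0\,\psi(p/h).$$
We claim that
$$\begin{gathered}\|\phi\|^2\le Ch,\qquad|\langle u,\phi\rangle|\ge ch^2,\qquad\|\phi-\Pi\phi\|=O(h^\infty),\\ \|\hat\phi\|_\infty^2\le Ch^{d+2},\qquad\|\Pi(\chi u)\|^2\le Ch^3.\end{gathered} \tag{6}$$

The first two bounds follow from the coarea formula, since $\psi$ is Schwartz and $\int_0^\infty s\psi(s)\,ds=-\int\kappa(\lambda)\lambda^{-2}d\lambda\ne0$.

If $m(h\xi)\ne1$, the phase $\lambda p/h-\xi\cdot z$ has gradient at least $c(h^{-1}+|\xi|)$ on $B_r$. Integration by parts gives $|\hat\phi(\xi)|\le C_j(h^{-1}+|\xi|)^{-j}$ for all $j$. This proves the third bound.

For the remaining $\xi$ we have $|\xi|\ge c/h$. A smooth, compactly supported density on a hypersurface in $\mathbb R^{d+1}$ with non-zero Gaussian curvature has Fourier transform $O(|\xi|^{-d/2})$, uniformly in compact smooth families [21, Ch. VIII]. Applying this to the level sets of $p$ gives the fourth bound:
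$$|\hat\phi(\xi)|\le Ch^{d/2}\int|\psi(s/h)|\,ds\le Ch^{1+d/2}.$$

Finally, $g=\partial_{x_1}(\chi u)$ is bounded and has bounded variation, so $\|g(\cdot-y)-g\|^2\le C|y|$. Moreover $\Pi(\chi u)=h\int\varrho(y)g(\cdot-hy)\,dy$, where $\hat\varrho=m/(i\xi_1)$. The kernel $\varrho$ is Schwartz with mean zero, so Minkowski's inequality gives the last bound.

**Step 2: a multiplier that reproduces the network.** Let $\mathcal V\subset L^2(B_r;\mathbb C)$ be the closed span of all continuous ridge functions in the $N$ directions of $v$. A constant neuron may be assigned any direction. For a cosine network, let $\mathcal V$ instead be the span of the $e^{\pm i\omega_i\cdot z}$. In both cases $\mathcal V$ contains every translate of $v$.

Let $P$ be the orthogonal projection onto $\mathcal V$, and let $(f_j)$ be an orthonormal basis of $\mathcal V$, extended by zero. Put
$$a(\xi)=\frac1{|B_r|}\sum_j|\hat f_j(\xi)|^2=\frac{\|Pe^{i\xi\cdot z}\|^2}{|B_r|}\in[0,1].$$
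By Plancherel, the multiplier $\mathcal M$ with symbol $a$ satisfies
$$\langle\mathcal Mf,g\rangle=\frac1{|B_r|}\int\langle Pf(y+\cdot),g(y+\cdot)\rangle_{L^2(B_r)}\,dy.$$
Take $f=\chi v$ and $g=\phi$. Only $|y|<2r$ contributes, and for these $y$ we have $f(y+\cdot)\in\mathcal V$. Hence
$$\langle\chi v,(I-\mathcal M)\phi\rangle=0. \tag{7}$$

**Step 3: the size of the multiplier.** We show that
$$\int_{m(h\xi)\ne0}a\,d\xi\le CNh^{k-d-1}. \tag{8}$$
For cosine networks this is Plancherel's theorem, since $\dim\mathcal V\le2N$.

In general, let $P_n$ be the orthogonal projection of $L^2(B_r)$ onto polynomials of degree at most $n$. Averaging over the slices $\{\omega\cdot z=s\}$, with $|\omega|=1$, is an orthogonal projection which preserves these polynomials. Indeed, in coordinates $(s,y)$ adapted to $\omega$, the average of $s^jy^\alpha$ is $c_\alpha s^j(r^2-s^2)^{|\alpha|/2}$, with $c_\alpha=0$ for odd $|\alpha|$.

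So slice averaging commutes with $P_n$, and $P_n$ maps ridge functions to ridge polynomials in the same direction. It follows that $P_n$ commutes with $P$, and that $PP_n$ is an orthogonal projection of rank at most $N(n+1)$.

Choose $n=\lceil C/h\rceil$. Taylor's formula gives $\|(I-P_n)e^{i\xi\cdot z}\|\le C2^{-n}$ when $m(h\xi)\ne0$. Applying Plancherel to a basis of the range of $PP_n$ bounds the integral in (8) by $CN(n+1)+O(h^\infty)$, as required.

**Step 4: conclusion.** By (6) and (8), $\|\mathcal M\phi\|^2\le CNh^{k+1}+O(h^\infty)$. By (7),
$$\langle\chi(u-v),(I-\mathcal M)\phi\rangle=\langle u,\phi\rangle-\langle\chi u,\mathcal M\phi\rangle.$$
In the two terms containing $\mathcal M$, replace $\phi$ by $\Pi\phi$. Since $E\le1$, this costs $O(h^\infty)$. Moving $\Pi$ to the other factor gives
$$Ch^{1/2}\|\Pi(\chi(u-v))\|\ge ch^2-C(Nh^k)^{1/2}h^2-O(h^\infty).$$
This proves (3) for small $\epsilon_0$. ∎

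### A.2 An energy estimate across the front

Fix $\zeta=\zeta_0^2$, where $0\le\zeta_0\in C_c^\infty(B_{5r})$ equals $1$ on $B_{4r}$.

**Lemma A.1.** Let $v\ge0$ be Lipschitz on $B=B_{5r}$, with $\partial_tv-\Delta v^2=f\in L^2(B)$ weakly. Put
$$e=\|v-u\|_{L^2(B)},\qquad X=e(e+\|f\|),$$
$$K=2+2\sup_B|p|,\qquad V=\min(v,K),\qquad w=V-u.$$
If $Y\ge L^2X+h^4$, then
$$\int\zeta V|\nabla w|^2+\sup_{s\ge0}\int_{\{p=s\}}\zeta w^2\,dS\le CY. \tag{9}$$
The same holds for $p\equiv-1$ and $u\equiv0$.

*Proof.* Note that $|w|\le|v-u|$, and that $2\le v\le2|v-u|$ on $\{v>K\}$. Define
$$\mathcal D_+=\int_{p>0}\zeta V|\nabla w|^2,\qquad T=\int dt\int_{\{p(t,\cdot)=0\}}\zeta V^2|\nabla p|\,dS_x .$$

**Step 1: a logarithmic trace bound.** On each line parallel to the $x_1$-axis, use $s=p\ge0$ as the coordinate. Put
$$q=\max\big(w,\min(-w,s/2)\big),\qquad\tilde q=(q-h^2)_+.$$
Since $w\ge-s$, we have $|w|/2\le q\le|w|$.

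Almost everywhere on $\{\partial_s\tilde q<0\}$, either $w>h^2$ or $h^2<-w\le s/2$. In both cases $V=s+w\ge(s+h^2)/3$ and $|\partial_s\tilde q|=|\partial_sw|$. Integrating from $s_0\ge0$ to the edge of $B$ gives
$$(\zeta_0\tilde q)(s_0)\le C\int_{s>0}\Big(\zeta_0|\partial_sw|\sqrt{\frac V{s+h^2}}+|w|\Big)ds.$$
Apply Cauchy–Schwarz and integrate over the lines. We obtain, for some $C_1\ge1$,
$$T+\sup_{s\ge0}\int_{\{p=s\}}\zeta w^2\,dS\le C_1(L\mathcal D_++e^2+h^4). \tag{10}$$

**Step 2: the test function.** Let $A\ge2$. Constants below do not depend on $A$. Put
$$\mu(s,p)=\min\big((A+1)s,\ s-p\big),\qquad\mu=\mu(V,p),\qquad Z=(V+p/A)_+.$$
Then $\mu=w$ on $\{p>0\}$, and $|\mu|\le(A+1)|w|$ everywhere. Test the equation with $\zeta\mu$, writing $v=V+(v-K)_+$ and $v^2=V^2+(v^2-K^2)_+$.

On $\{v>K\}$, $\mu$ equals the smooth function $K-p$. After integration by parts, the two excess terms are therefore $O(\int_{v>K}v^2)=O(e^2)$. Hence
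$$\int\zeta\mu V_t+\int2V\nabla V\cdot\nabla(\zeta\mu)\le CAX.$$

The Lipschitz function $\eta=\int_u^V\mu(s,p)\,ds$ is $O(Aw^2)$, and
$$\mu V_t=\partial_t\eta+wp_t\mathbf 1_{p>0}+Zp_t\mathbf 1_{p<0}.$$
The term $\partial_t\eta$ contributes $O(Ae^2)$. Since $p_t=\Delta p^2$ on $\{p>0\}$ and $\nabla p^2=0$ on $\Gamma$,
$$\int_{p>0}\zeta wp_t=-\int_{p>0}2p\nabla p\cdot\nabla(\zeta w).$$
On this set we also have $2V\nabla V-2p\nabla p=2V\nabla w+2w\nabla p$.

The coefficient of $\nabla\zeta$ is now $2Vw\nabla w+2w^2\nabla p$ on $\{p>0\}$ and $2V\mu\nabla V$ on $\{p<0\}$. On both sets it equals $\nabla\Xi+O(w^2)$, where $\Xi=\int_u^V2s\mu(s,p)\,ds$ is Lipschitz on $B$ and is $O(Aw^2)$. Integrating by parts, these terms also contribute $O(Ae^2)$. What remains is
$$\int_{p>0}\zeta\big(2V|\nabla w|^2+\nabla w^2\cdot\nabla p\big)+\int_{p<0}\zeta\big(Zp_t+2V\nabla V\cdot\nabla\mu\big)\le CAX. \tag{11}$$

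**Step 3: cancellation of the front terms.** Let $H$ be Lipschitz on one side of $\Gamma$, with $|H|\le w^2$ there and $H=V^2$ on $\Gamma$. The divergence theorem gives
$$\int_{\pm p>0}\zeta\nabla H\cdot\nabla p=\mp T+O(e^2). \tag{12}$$
In particular, the first integral in (11) equals $2\mathcal D_+-T+O(e^2)$.

On $\{p<0\}$ we have $0\le Z\le V=w$, and $|p|\le AV$ wherever $Z>0$. So (2) gives $Zp_t\ge2Z|\nabla p|^2-CAw^2$. With $H=(V^2-p^2/A^2)_+$, we also have
$$2V\nabla V\cdot\nabla\mu\ge2V|\nabla V|^2-\nabla H\cdot\nabla p.$$
Indeed, on $\{Z=0\}$ we have $\mu=(A+1)V$ and $H=0$. On $\{Z>0\}$ we have $\mu=V-p$ and $\nabla H\cdot\nabla p\ge2V\nabla V\cdot\nabla p$.

Put $\mathcal D_-=\int_{p<0}\zeta(V|\nabla V|^2+Z|\nabla p|^2)$. Then (11) and (12) give
$$\mathcal D_++\mathcal D_--T\le CAX. \tag{13}$$

Since $V\ge Z$ on $\{p<0\}$,
$$V|\nabla V|^2+Z|\nabla p|^2\ge2Z\nabla V\cdot\nabla p=\nabla Z^2\cdot\nabla p-\tfrac2AZ|\nabla p|^2.$$
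By (12) with $H=Z^2$, this yields $(1+2/A)\mathcal D_-\ge T-Ce^2$. So $\mathcal D_-$ cancels all but a fraction $2/A$ of the front term in (13):
$$\mathcal D_+\le2T/A+CAX.$$

Choose $A=4C_1L$ and insert (10). This gives $\mathcal D_+\le CY/L$. Then (10) bounds the traces by $CY$, and (13) gives $\mathcal D_-\le CY$. This proves (9).

For $p\equiv-1$, the derivation of (13) is unchanged, with $\mathcal D_+=T=0$. ∎

### A.3 Proof of Lemma 3.2

**Step 1: reduction to $v\ge0$.** Let $f=\partial_tv-\Delta v^2$ and write $v=v_+-v_-$. Since $\nabla v_\pm^2$ is Lipschitz,
$$\partial_tv_+-\Delta v_+^2=f\mathbf 1_{v>0},\qquad\partial_tv_-+\Delta v_-^2=-f\mathbf 1_{v<0}.$$
Both $|v_+-u|$ and $v_-$ are at most $|v-u|$. We compare $v_+$ with $u$, and the time reflection of $v_-$ with $0$.

The argument below works for any real, even symbol in $C_c^\infty(\{\xi_0\xi_1\ne0\})$, a class preserved by time reflection. It therefore suffices to work in the setting of Lemma A.1, with $Y\le h^2$.

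**Step 2: a consequence of (9).** Let $g$ be Lipschitz on $[0,\infty)$, constant on $[2,\infty)$, with $g(0)=0$. Then
$$g(V/h)^2\le CV/h,\qquad|g(V/h)-g(u/h)|\le\frac{C|w|}{u+h}.$$
For $u\le4h$, the second bound is the Lipschitz property. For $u>4h$, the difference vanishes unless $V<2h$, in which case $|w|\ge u/2$.

Set $U_g=g(V/h)\nabla V-g(u/h)\nabla u$. By (9) and the coarea formula,
$$\int\zeta|U_g|^2\le\frac Ch\int\zeta V|\nabla w|^2+C\int_{p>0}\frac{\zeta w^2}{(p+h)^2}\le\frac{CY}h. \tag{14}$$

**Step 3: splitting by size.** Fix a smooth $\vartheta$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, such that $-\vartheta'$ is the square of a smooth function. Put $\beta(s)=\int_0^s\vartheta(s'/h)\,ds'$ and $K'=Kh^{-(d+1)/2}$. Then $v-u=w_1+w_2+w_3+w_4$, where
$$w_1=\beta(v)-\beta(u),\quad w_2=w-w_1,\quad w_3=\min(v,K')-V,\quad w_4=(v-K')_+.$$
Each $|w_i|$ is at most $|v-u|$. Since $\xi_1\ne0$ on the support of $m$,
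$$\|\Pi(\chi w_i)\|^2\le Ch^2\Big(\int\zeta|\nabla w_i|^2+e^2\Big).$$

For $w_2$, we have $\nabla w_2=U_{1-\vartheta}$, so (14) gives $\|\Pi(\chi w_2)\|^2\le ChY$.

For $w_3$, test the equation with $\zeta\log(1+w_3/K)$. The logarithm is a function of $v$ which is bounded by $CL$ and vanishes for $v\le K$. Integrating the time and cut-off terms by parts gives
$$2\int\zeta|\nabla w_3|^2\le CL\int_{v>K}(|f|+v^2)\le CLX.$$
Hence $\|\Pi(\chi w_3)\|^2\le Ch^2Y$.

For $w_4$, use $\|w_4\|_{L^1}\le4e^2/K'$ and $\|\Pi\|_{L^1\to L^2}\le Ch^{-(d+1)/2}$. These give $\|\Pi(\chi w_4)\|^2\le Ce^4\le Ch^2Y$.

**Step 4: the degenerate part.** For $w_1$ we use the time derivative. Let $g_1(s)=s\vartheta(s)$ and $g_2(s)=\sqrt{-s\vartheta'(s)}$. The chain rule in the weak equations for $v$ and $u$ gives
$$\partial_tw_1=\nabla\cdot F+S+\vartheta(v/h)f,$$
where
$$F=2hU_{g_1},\qquad S=2|g_2(V/h)\nabla V|^2-2|g_2(u/h)\nabla u|^2.$$
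The function $g_2(u/h)\nabla u$ is bounded and supported in $\{h\le p\le2h\}$, so its squared norm is $O(h)$. On $B_{4r}$, (14) therefore gives
$$\|F\|^2\le ChY,\qquad\|S\|_{L^1}\le C(Y/h+\sqrt Y)\le C\sqrt Y.$$

Put $J=\|\Pi(\chi w_1)\|$ and $\Psi=-\partial_t^{-1}\Pi^2(\chi w_1)$. This is well defined because $\xi_0\ne0$ on the support of $m$. Since $|w_1|\le2h$,
$$\|\Psi\|_\infty\le Ch^2,\qquad\|\Psi\|\le Che,\qquad\|\nabla\Psi\|\le CJ.$$
Consequently
$$J^2=\langle\partial_t(\chi w_1),\Psi\rangle\le C\sqrt{hY}\,(J+he)+Ch^2\sqrt Y+ChX.$$
Thus $J^2\le C(hY+h^2\sqrt Y)$. Since $Y\le h^2$, all four pieces have squared norm at most $Ch^2\sqrt Y$. ∎

### A.4 Proof of Theorem 3.4

**Step 1: smoothing the front with a thin film.** Let $\Phi'=1-1/\Phi$ with $\Phi(0)=2$, so that $\Phi+\log(\Phi-1)=s+2$. Then:

- for $s\le0$, we have $0<\Phi'\le\Phi-1\le e^{s+1}$;
- for $s\ge0$, we have $\Phi\ge2+s/2$ and $|\Phi-s|\le2+\log(1+s)$;
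- for $j\ge2$, induction gives $|\Phi^{(j)}|\le C_j\Phi'\Phi^{-j}$.

The profile $F(s)=h\Phi(s/h)$ satisfies $2F-(F^2)'=2h$. It is a travelling wave advancing into a film of height $h$.

Put $\ell=h^{2\theta}\in[h,1]$. With $\vartheta$ as in A.3, define
$$\Theta(s)=\vartheta(|s|/\ell)\,(F(s)-s_+),\qquad G=s_++\Theta,\qquad U=G(p).$$
The function $G$ is smooth, since it equals $F$ on $[-\ell,\ell]$. For bounded $s\ne0$, the estimates above give $|\Theta^{(j)}|\le C_jhL(h+|s|)^{-j}$. Hence, on bounded sets,
$$|s^jG^{(j)}(s)|\le C_j,\qquad|G^{(j)}(s)|\le C_jh^{-j}. \tag{15}$$

The residual of $U$ is
$$|\nabla p|^2\big(2G'-(G^2)''\big)+G'\big(p_t-2|\nabla p|^2-2G\Delta p\big),$$
and it vanishes for $|p|\ge2\ell$. The first bracket is zero for $|p|<\ell$. For $\ell\le|p|\le2\ell$ it equals $2\Theta'-(2s_+\Theta+\Theta^2)''=O(hL^2/\ell)$.

The second term equals $-2G'\Theta\Delta p$ for $p>0$. For $p<0$, it is $O(|\Theta'|(|p|+|\Theta|))$ by (2). In both cases it is $O(hL^2)$. As $Q\cap\{|p|\le2\ell\}$ has measure $O(\ell)$,
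$$E(U)\le Ch^{1+\theta}L,\qquad R(U)\le Ch^{1-\theta}L^2,\qquad\sup_{\overline Q}|U-u|\le ChL.$$

By (15), these bounds persist for any $v$ with $\|v-U\|_{C^2(\overline Q)}\le h^4$. It remains to find such a $v$ of width at most $N$ when $h=N^{-1/(k+\delta)}$, for arbitrary fixed $\delta>0$.

**Step 2: each direction detects at most one offset.** By a finite partition of unity, it suffices for tanh networks to approximate $f=\varphi G(p)$. Here $\varphi$ is supported in a small closed ball that is either disjoint from $\Gamma$ or centred on it.

For each unit vector $\omega$, we construct a number $b_\omega$ and a smooth vector field $\mathcal Y$ on this ball, tangent to $\Gamma$, such that
$$\mathcal Y(\omega\cdot z)=\omega\cdot z-b_\omega. \tag{16}$$
All derivatives of $\mathcal Y$ will be bounded uniformly in $\omega$. If the ball misses $\Gamma$, take $b_\omega=0$ and $\mathcal Y=(\omega\cdot z)\,\omega\cdot\nabla_z$.

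Otherwise, (2) shows that $\Gamma$ is locally a graph $t=\gamma(x)$. By the curvature assumption, $\nabla\gamma$ has a smooth local inverse $x(a)$, defined on a ball $|a-a_*|<3\rho$. Choose the support of $\varphi$ small enough to lie in this chart, with $|\nabla\gamma-a_*|\le\rho$. The fields
$$\mathcal Y_0=(t-\gamma)\partial_t,\qquad\mathcal Y_i=\partial_i+(\partial_i\gamma)\partial_t$$
are tangent to $\Gamma$.

Suppose $\omega=\omega_0(1,-a)$ with $|a-a_*|\le2\rho$. The fundamental theorem of calculus, in the coordinate $\nabla\gamma(x)$, gives smooth $c_i$ with
$$\gamma(x)-a\cdot x=\gamma(x(a))-a\cdot x(a)+\sum_ic_i(x,a)(\partial_i\gamma-a_i).$$
Take $\mathcal Y=\mathcal Y_0+\sum c_i\mathcal Y_i$ and $b_\omega=\omega_0\big(\gamma(x(a))-a\cdot x(a)\big)$.

For all other $\omega=(\omega_0,\omega')$, the vector $\mathbf n=\omega'+\omega_0\nabla\gamma$ is bounded away from zero by compactness. Take $b_\omega=0$ and $\mathcal Y=(\omega\cdot z)|\mathbf n|^{-2}\sum\mathbf n_i\mathcal Y_i$. This proves (16), with $b_\omega$ Lipschitz on each of at most two pieces of the sphere.

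By (16), $\lambda\partial_\lambda$ and $\mathcal Y$ act identically on $e^{-i\lambda(\omega\cdot z-b_\omega)}$. By tangency, $\mathcal Yp$ is a smooth multiple of $p$. Repeated integration by parts and (15) therefore give
$$\big|(\lambda\partial_\lambda)^j\big(e^{i\lambda b_\omega}\hat f(\lambda\omega)\big)\big|\le C_j. \tag{17}$$

**Step 3: tanh networks.** Fix a small $\delta'>0$. Take a smooth dyadic decomposition $\hat f_\lambda=\varrho(|\xi|/\lambda)\hat f$, with $\varrho$ supported in $[\frac12,2]$. By (15), the sum over dyadic $\lambda\in[h^5,h^{-1-\delta'}]$ differs from $f$ by $O(h^5)$ in $C^2$.

Away from $0$, the Fourier transform of tanh is $-i\pi/\sinh(\pi s/2)$. Fourier inversion in polar coordinates gives the ridgelet formula
$$f_\lambda(z)=\int_{S^d}\int_{\mathbb R}c_\lambda(\omega,b)\tanh(\lambda\omega\cdot z-b)\,db\,d\omega,$$
with the real coefficients
$$c_\lambda(\omega,b)=\frac{i\lambda^{d+1}}{(2\pi)^{d+2}}\int e^{isb}|s|^d\varrho(|s|)\sinh(\pi s/2)\,\hat f(s\lambda\omega)\,ds.$$
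By (17), $|c_\lambda|\le C_j\lambda^{d+1}(1+|b-\lambda b_\omega|)^{-j}$. Discarding the region $|b-\lambda b_\omega|>h^{-\delta'}$ costs $O(h^\infty)$ in $C^2$. The remaining parameters $(\lambda\omega,b)$ lie in $C(1+\lambda)^dh^{-\delta'}$ cubes in $\mathbb R^{d+2}$ of a small fixed side length.

The function tanh is bounded and holomorphic in a strip. So on each cube the neuron, viewed as a $C^2(\overline Q)$-valued function of its parameters, is within $C(1+\lambda)^22^{-n}$ of its Taylor polynomial of degree $n$.

By Carathéodory's theorem, the coefficient measure on each cube can be replaced by $Cn^{d+2}$ atoms with the same moments up to degree $n$ and no larger total variation. The total variation is polynomial in $1/h$, so $n=\lceil CL\rceil$ gives total error $O(h^5)$. The width is at most $Ch^{-d-(d+1)\delta'}L^{d+3}$. This is below $N=h^{-d-\delta}$ for small $\delta'$ and large $N$.

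**Step 4: cosine RaNNs.** We pass through polynomials, in the spirit of [4, 5, 6]. Put $n=\lfloor c_0N^{1/(d+1)}\rfloor$ with $c_0$ small. Consider the sets
$$\{(\omega,b)\in\mathcal W\times I:\ |\operatorname{Re}(e^{-ib}P(\omega))|>s\},$$
where $s\ge0$ and $P$ is a complex polynomial of degree at most $2n$. Each is a union of two superlevel sets of functions from a real vector space of dimension $O(n^{d+1})$. The family therefore has VC dimension at most $q=Cn^{d+1}$.

By [22], for $N\ge\max(q,8/\alpha)$, the probability that some such set of probability above $\alpha$ contains no sample is at most $2(2eN/q)^q2^{-\alpha N/2}$. For fixed $\alpha$ and small $c_0$, this is at most $Ce^{-cN}$.

The Remez inequality [23] gives $|P|\ge C^{-n}\sup_{\mathcal W}|P|$ on at least half of $\mathcal W$. For each $\omega$, we have $|\operatorname{Re}(e^{-ib}P)|\ge c|P|$ on at least half of $I$. Admissibility thus provides a fixed $\alpha>0$, and with probability at least $1-Ce^{-cN}$ every $P$ satisfies
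$$\sup_{\mathcal W}|P|\le C^n\max_{i:\,\omega_i\in\mathcal W}|\operatorname{Re}(e^{-ib_i}P(\omega_i))|. \tag{18}$$

Let $Q'$ be a closed cube containing $Q$. Let $\Lambda$ be a real functional of norm one on $C^2(Q')$ that annihilates all the features. Let $P$ be the Taylor polynomial of degree $2n$ of $\omega\mapsto\Lambda(e^{i\omega\cdot z})$ at $0$. The remainder is at most $C^n/(2n)!$ on $\mathcal W$, so (18) gives $\sup_{\mathcal W}|P|\le C^n/(2n)!$.

On a fixed cube, the absolute coefficients of a polynomial of degree at most $2n$ sum to at most $C^n$ times its supremum. Hence $|\Lambda(z^\beta)|\le C^n/n!$ for all multi-indices with $|\beta|\le n$. By Hahn–Banach, each of these monomials lies within $C^n/n!$ of the span of the features.

Extend $U$ to $Q'$ with a fixed cut-off equal to $1$ near $\overline Q$. Jackson's theorem and (15) give a polynomial of degree at most $n$ within $C_jn^{2-j}h^{-j}$ of $U$ in $C^2(Q')$. Since $nh$ grows like a positive power of $N$, this is $O(h^5)$ for large $j$. The absolute coefficients of this polynomial sum to at most $C^n$. Replacing its monomials by networks therefore costs $C^n/n!=O(h^\infty)$. ∎

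### A.5 Proof of Proposition 3.5

For small $|y|<r$, write $u^y=u(\cdot-y)$ and $\phi^y=\phi(\cdot-y)$. The bounds (6) and Lemma 3.2 hold for these translates, with the same $\chi$ and $\Pi$.

Put $h_j^{d+1}=2^{-j}j^{-2}$. At the scale $h=h_j$, let $P_j$ be the orthogonal projection onto the span of the functions $\Pi(\chi g_i)$ with $i\le2^j$. Plancherel's theorem, applied to an orthonormal basis of this span, gives
$$\int h_j^{-1}\|P_j\phi^y\|^2dy\le2^jh_j^{-1}\|\hat\phi\|_\infty^2\le Cj^{-2}.$$
Summing over $j$ shows that $\|P_j\phi^y\|^2=o(h_j)$ for almost every $y$.

For such $y$, large $j$, and every $v\in\operatorname{span}(g_1,\dots,g_{2^j})$, (6) gives
$$|\langle\Pi(\chi(u^y-v)),(I-P_j)\phi^y\rangle|=|\langle\Pi(\chi u^y),(I-P_j)\phi^y\rangle|\ge ch_j^2.$$
This is (3) at the scale $h_j$. Take $j=\lceil\log_2N\rceil$ and conclude as in Theorem 3.3. ∎

### A.6 Proof of Corollary 4.2

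For such data, [20, Theorem 2] gives the following at all sufficiently large times:

- $u$ is smooth up to its free boundary, where $\nabla u\ne0$;
- outside a ball, the free boundary is a smooth graph $t=\gamma(x)$;
- the support at time $t$ lies in $\{|x|\le Ct^{1/(d+2)}\}$.

In particular, $\gamma(x)\ge c|x|^{d+2}$ for large $|x|$.

Fix any large $\rho$. For $a\in\mathbb R^d$, the function $\gamma(x)-a\cdot x$ attains its minimum over $\{|x|\ge\rho\}$. It is at least $-\rho|a|$ on $\{|x|=\rho\}$, and at most $C_\rho-2\rho|a|$ at $x=2\rho a/|a|$. For large $|a|$ the minimum is therefore interior, and $\nabla\gamma=a$ there.

So the image of $\{|x|>\rho\}$ under $\nabla\gamma$ has positive measure. By Sard's theorem, $\det\nabla^2\gamma(x)\ne0$ for some $|x|>\rho$. Extending $u$ smoothly from its positivity set shows that $(\gamma(x),x)$ is a curved front point, and its time is at least $c\rho^{d+2}$.

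The inequality follows from Theorem 3.3, since $E(E+R)\le\frac32(E^2+R^2)$. ∎
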